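# Window Length versus Authentication Rate in Attack-Resilient State Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batch resilient state estimators (RSEs) and their intrusion detectors (IDs) process a sliding window of $N$ measurements. For a stable plant of order $n$, it is known that $N=n$ may admit stealthy attacks with unbounded error, whereas $N=n+1$ does not. We show that the finite error may be exponential in $n$, and determine how much memory and authentication it takes to make it polynomial. We consider observable linear plants with an invertible state matrix, bounded measurement noise, and all sensors compromised. The attacker knows the authentication times and is never detected, and errors are measured in the plant outputs. Our lower bounds hold for every estimator and sound ID that use a single window. Our upper bounds are attained by the standard $l_0$-based RSE. For a cascade of $n$ identical stable lags, we find the optimal error up to polynomial factors, for every $N>n$ and every fixed authentication rate $r\in(0,1)$. We also obtain two thresholds that are sharp as $n\to\infty$. Without authentication, guaranteeing polynomial error for all plants with spectral radius at most $\rho<1$ takes a window of about $n(1+\rho)/(1-\rho)$. With $N$ proportional to $n$, guaranteeing it for all stable plants takes a rate of about $n/N$.

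*Key words:* Security of control systems; Attack-resilient state estimation; Message authentication; Fundamental limitations.

## 1 Introduction

An attacker with access to a control network can replace sensor data while keeping it consistent with the plant model. For Kalman filter-based systems, such stealthy attacks can cause unbounded estimation errors when the plant is unstable [1]. Attaching message authentication codes to occasional blocks of measurements prevents this [2], at a cost that resource-constrained systems can afford [3].

A second line of work uses RSEs, which recompute the state at each step from a window of $N$ measurements [4,5]. Khazraei and Pajic [6] analyzed these estimators under stealthy attacks on arbitrarily many sensors, and found an abrupt dependence on $N$. With $N=n$, even a stable plant can be perfectly attackable, that is, subject to unbounded stealthy errors. A single unauthenticated sample may then be enough for the attacker. With $N=n+1$, or with an ID that compares two consecutive estimates, no stable plant is perfectly attackable. Periodic authentication extends this to unstable plants, provided that the subsampled plant remains observable.

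However, these results only separate finite errors from infinite ones. Quantitative analyses address a given design, such as a Kalman filter with a given policy [2], a windowed $\chi^2$ test [7], or an observer with a residual threshold [8]. To our knowledge, no bound has been available on what *any* window-based design can achieve with a given window and authentication rate.

In this work, we derive such bounds for the setting in the abstract. We first show that the required rate is governed by the fraction of frequencies at which the window's consistency test is weak (Theorem 1). We then evaluate this for a cascade of $n$ lags with pole $\rho$ (Theorem 2). If $N/n\to\alpha$, the optimal error is exponential in $n$ below the rate

$$r_c(\alpha)=\frac2\pi\arcsin\sqrt{\frac{(\alpha^{-2}-b^2)_+}{1-b^2}},\qquad b=\frac{1-\rho}{1+\rho},\tag{1}$$

and polynomial above it. Since $r_c(1)=1$, both remedies from [6] leave an exponential error at every fixed rate $r<1$. This remains so however the estimator, the ID and the authentication times are redesigned within the same memory. Finally, we identify the sharp window length and the sharp rate for whole classes of plants (Theorems 3 and 4).

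Several of our tools are classical. The consistency test is the parity test of Chow and Willsky [9]. The dimension count follows Landau's density argument [10], and samples are selected by the maximal-volume principle [11]. Section 4 uses weighted potential theory [12]. Polynomials with a prescribed multiple zero on the unit circle, our limiting case $\rho=1$, were studied in [13]. The measure in Lemma 5(ii) is an equilibrium measure for an attracting and a repelling charge, a problem treated in [14]. We prove the special cases that we need.

Section 2 states the problem. Section 3 gives bounds for an arbitrary plant, and Section 4 applies them to stable plants of high order. Section 5 gives numerical values, and Section 6 concludes.

**Notation.** $\|\cdot\|$ is the Euclidean or induced norm, and $u_+=\max(u,0)$. For a signal $f$, the window $\mathbf f(t)$ stacks $f(t),\dots,f(t+N-1)$. We write $M=N-1$, and $\chi$ for the characteristic polynomial of $A$. For a polynomial $q$, $\|q\|_2$ is the Euclidean norm of its coefficients and $\|q\|_\infty=\max_{|z|=1}|q(z)|$. If $\deg q\le M$, then $\|q\|_2\le\|q\|_\infty\le\sqrt N\|q\|_2$.

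## 2 Problem Description

### 2.1 System and Attack Model

**Plant Model.** As in [6, Eq. (4)], known inputs are removed, which leaves

$$x(t+1)=Ax(t),\qquad y(t)=Cx(t)+w(t)+a(t),\qquad \|w(t)\|\le\delta .\tag{2}$$

Here $t\ge0$, $x\in\mathbb R^n$, $y\in\mathbb R^p$, $\delta>0$, and $x(0)$ is arbitrary. Throughout, $(A,C)$ is observable, $A$ is invertible, and $N\ge n$. Let $\mathbf O$ stack $C,CA,\dots,CA^{N-1}$. Let $\Omega\subset\mathbb R^{pN}$ be the set of windows whose $N$ blocks each have norm at most $\delta$.

**Attack Model.** The attacker controls the signal $a$ on all sensors, with $a(t)=0$ for $t<N$. An authentication policy is a set $\Lambda$ of pairs $(i,t)$, fixed in advance and known to the attacker. It enforces $a_i(t)=0$ for $(i,t)\in\Lambda$. Its *rate* is $\liminf_{T\to\infty}|\Lambda_T|/T$, where $\Lambda_T$ contains the pairs with $t<T$.

**Estimator and Intrusion Detector.** We allow the following class of designs.

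**Definition 1.** An *$N$-window design* computes an estimate $\hat x(t)$ and an alarm bit from $\mathbf y(t)$, by rules that may depend arbitrarily on $t$ and $\Lambda$. Its ID must be *sound*: there is no alarm when $\mathbf y(t)\in\operatorname{range}\mathbf O+\Omega$. An attack is *stealthy* if it respects $\Lambda$ and never causes an alarm.

The $l_0$-based RSE with the first ID of [6] is such a design, which we denote by $\Sigma_I$. It raises no alarm exactly when $\mathbf y(t)\in\operatorname{range}\mathbf O+\Omega$. In that case it returns $\hat x(t)$ with $\mathbf y(t)=\mathbf O\hat x(t)+\hat{\mathbf w}$ for some $\hat{\mathbf w}\in\Omega$. The second ID of [6] also tests $\|\hat x(t)-A\hat x(t-1)\|$, and is sound by [6, Prop. 1]. With windows of length $n$, it gives an $(n+1)$-window design.

### 2.2 Problem Formulation

Let $\Delta x(t)=\hat x(t)-x(t)$.

**Definition 2.** The *gain* of a design and a policy is the supremum of $\|C\Delta x(t)\|/\delta$ over all times, initial states, noise signals and stealthy attacks, including $a=0$. The *optimal gain* $G_N(r)$ is the infimum of the gain over all $N$-window designs and all policies of rate at most $r$.

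Without attacks, $\Sigma_I$ has $\|C\Delta x(t)\|\le2\delta$ for every plant. A large gain is therefore caused by the attack, and not by poor conditioning of $\mathbf O$. We address two problems.

*Problem 1:* For a given plant, how does $G_N(r)$ depend on $N$ and $r$?

*Problem 2:* Which $N$ and $r$ guarantee a gain polynomial in $n$ for a whole class of plants?

## 3 Error Bounds for a Given Plant

Let $\Pi$ be the orthogonal projector onto $(\operatorname{range}\mathbf O)^\perp$, and let $E(\theta)$ stack $I_p,e^{i\theta}I_p,\dots,e^{iM\theta}I_p$. Define

$$H(\theta)=E(\theta)^*\Pi E(\theta),\qquad R(\eta)=\frac1{2\pi}\int_{-\pi}^{\pi}\nu_\eta(\theta)\,d\theta,$$

where $\nu_\eta(\theta)$ is the number of eigenvalues of $H(\theta)$ below $\eta^2$. A sinusoid along one of the corresponding eigenvectors is within relative distance $\eta$ of a plant trajectory on every window. The following result shows that $R(\eta)$ is the rate needed to exclude such attacks.

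**Theorem 1.** Let $\eta>0$.

a) If $r<R(\eta)$, then
$$G_N(r)\ge\frac1{2\eta}\sqrt{\frac{R(\eta)-r}{p}}-\frac12 .$$

b) For each $\varepsilon\in(0,1]$, there is a periodic policy of rate at most $R(\eta)+\varepsilon$ under which $\Sigma_I$ has gain at most $2+12p^2N^{3/2}/(\varepsilon\eta)$.

If $p=1$ and $N=n$, then $\Pi=0$ and $R\equiv1$. Hence $G_n(r)=\infty$ for all $r<1$, in agreement with [6].

The proof uses two lemmas. For $T\ge N$ and a signal $f\in\mathbb R^{pT}$ on $\{0,\dots,T-1\}$, define

$$J_T(f)=\sum_{t=0}^{T-N}\|\Pi\mathbf f(t)\|^2 .$$

Let $W_T$ be the span of the eigenvectors of this quadratic form with eigenvalues below $\eta^2$.

**Lemma 1.** $TR(\eta)\le\dim W_T\le TR(\eta)+2pM$.

**PROOF.** For $\phi\in[0,2\pi/T)$, extend $f\in\mathbb C^{pT}$ by $f(t+T)=e^{i\phi T}f(t)$, and set $J^\phi(f)=\sum_{t=0}^{T-1}\|\Pi\mathbf f(t)\|^2$. With $\theta_k=\phi+2\pi k/T$, the unitary substitution $f(t)=T^{-1/2}\sum_{k=0}^{T-1}u_ke^{i\theta_kt}$ gives

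$$J^\phi(f)=\sum_ku_k^*H(\theta_k)u_k .$$

Thus $J^\phi$ has $d_\phi=\sum_k\nu_\eta(\theta_k)$ eigenvalues below $\eta^2$. The average of $d_\phi$ over $\phi$ is $TR(\eta)$.

The form $J^\phi-J_T$ is positive semidefinite. It depends only on the first $M$ and the last $M$ samples of $f$, so its rank is at most $2pM$. The Courant–Fischer theorem gives $d_\phi\le\dim W_T\le d_\phi+2pM$. Averaging over $\phi$ completes the proof. ∎

**Lemma 2.** Every $d$-dimensional subspace $W\subseteq\mathbb R^k$ has a set $\mathcal I$ of $d$ coordinates such that $\max_i|f_i|\le\sum_{j\in\mathcal I}|f_j|$ for all $f\in W$.

**PROOF.** In a basis matrix of $W$, choose the $d$ rows whose determinant has the largest absolute value. By Cramer's rule, every row is a combination of these rows with coefficients in $[-1,1]$. ∎

**PROOF of Theorem 1.** a) Fix a design, a policy of rate at most $r$, and a time $t_0\ge N$. Let $W'$ consist of all $f\in W_T$ that vanish on $\Lambda_T$, for $t<t_0$, and for $t\ge T-N$. By Lemma 1,

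$$\dim W'\ge TR(\eta)-|\Lambda_T|-p(t_0+N).$$

Take any $0<\mu<(R(\eta)-r)/p$. We can choose $T$ so that $\dim W'\ge\mu pT$.

The orthogonal projector $P$ onto $W'$ has trace $\dim W'$, so some diagonal entry satisfies $P_{jj}\ge\mu$. Then $f=Pe_j/\sqrt{P_{jj}}$ lies in $W'$, has unit norm, and has $f_j\ge\sqrt\mu$. Set $a=\delta f/\eta$, extended by zero. Since $J_T(f)\le\eta^2$, and all windows starting after $T-N$ vanish,

$$\|\Pi\mathbf a(t)\|\le\delta\ \text{ for all }t,\qquad \|a(t^*)\|\ge\delta\sqrt\mu/\eta\ \text{ for some }t^*.$$

Apply this attack with $x(0)=0$ and $w=0$. Each window $\mathbf y(t)=(I-\Pi)\mathbf a(t)+\Pi\mathbf a(t)$ lies in $\operatorname{range}\mathbf O+\Omega$, so the attack is stealthy.

Write $\mathbf a(t^*)=\mathbf Oz+\Pi\mathbf a(t^*)$. Then $\|Cz\|\ge\|a(t^*)\|-\delta$. The same window also occurs without attack, for $x(0)=A^{-t^*}z$ and $\mathbf w(t^*)=\Pi\mathbf a(t^*)$. The design returns the same estimate in both runs, while the true states are $0$ and $z$. In one of the runs, therefore, $\|C\Delta x(t^*)\|\ge\|Cz\|/2$. Letting $\mu$ increase to $(R(\eta)-r)/p$ proves the claim.

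b) If $\Sigma_I$ raises no alarm on $\mathbf y(t)$, then

$$\mathbf a(t)=\mathbf O\Delta x(t)+\hat{\mathbf w}-\mathbf w(t).\tag{3}$$

Consequently,

$$\|\Pi\mathbf a(t)\|\le2\sqrt N\delta,\qquad\|C\Delta x(t)\|\le\|a(t)\|+2\delta.\tag{4}$$

Let $T=\lceil2pN/\varepsilon\rceil\le3pN/\varepsilon$. Divide time into blocks of length $T$. In each block, authenticate the set $\mathcal I$ that Lemma 2 gives for $W_T$. By Lemma 1, the rate is at most $R(\eta)+\varepsilon$.

On any block, write a stealthy attack as $a=f+g$, with $f\in W_T$ and $g\perp W_T$. From (4),

$$\eta^2\|g\|^2\le J_T(a)\le4TN\delta^2 .$$

On $\mathcal I$ we have $f=-g$, so Lemma 2 bounds every entry of $f$ by $\sqrt{pT}\|g\|$. Every entry of $a$ is then at most $2\sqrt{pT}\|g\|$ in absolute value. Hence $\|a(t)\|\le4pT\sqrt N\delta/\eta$, and (4) gives the result. ∎

**Remark 1.** The attack in a) has finite duration and may start arbitrarily late. It uses no measurements. If the actual noise is at most $\delta/2$, then $a/2$ is stealthy for every state and noise realization. The lower bound also survives the addition of process noise, since that noise may be zero.

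**Remark 2.** Lower bounds on $\|C\Delta x\|$ give lower bounds on $\|\Delta x\|$ after division by $\|C\|$. Our upper bounds all control $\sup_t\|a(t)\|$. By (3), they also control $\|\Delta x\|$, with the factor $\sqrt N\|\mathbf O^\dagger\|$ that already appears in the attack-free bound.

## 4 Stable Plants of High Order

In this section $N>n$, $\rho\in(0,1)$, and $b$ is as in (1).

### 4.1 The Optimal Gain for a Cascade

Consider $n$ identical first-order lags in series, with one sensor at the end:

$$A=\rho I+(1-\rho)S,\qquad C=[1\ 0\ \cdots\ 0].\tag{5}$$

Here $S$ has ones on the superdiagonal and zeros elsewhere. This plant is stable, $\|A\|\le1$, and $\chi(z)=(z-\rho)^n$. For $|\theta|\le\pi$, define

$$V(\theta)=\frac{\sqrt{1-b^2}}2\int_{|\theta|}^{\pi}\frac{\xi\sqrt{\big(n^2-b^2M^2-(M^2-n^2)\xi^2\big)_+}}{\xi^2+b^2}\,d\phi,\qquad\xi=\tan\frac\phi2 .\tag{6}$$

The function $V$ is nonincreasing in $|\theta|$. It is Lipschitz with constant $n/(4b)$, because $\xi/(\xi^2+b^2)\le1/(2b)$.

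**Theorem 2.** For each $r\in(0,1)$, there are $c_1,c_2>0$, depending only on $\rho$ and $r$, such that the cascade (5) satisfies, for all $N>n\ge1$,

$$c_1N^{-1}e^{V(\pi r)}-\tfrac12\ \le\ G_N(r)\ \le\ c_2N^{9/2}e^{V(\pi r)} .$$

The upper bound is attained by $\Sigma_I$ with a periodic policy.

**Corollary 1.** Let $n\to\infty$ with $N>n$ and $N/n\to\alpha\in[1,\infty)$, and fix $r\in(0,1)$. If $r<r_c(\alpha)$, then $G_N(r)=e^{(v+o(1))n}$, where $v=\lim V(\pi r)/n>0$. If $r>r_c(\alpha)$, then $G_N(r)=O(n^{9/2})$.

**PROOF.** The limit exists by dominated convergence. The limiting integrand in (6) is positive exactly when $0<\phi<\pi$ and $(\alpha^2-1)\xi^2<1-b^2\alpha^2$, that is, for $0<\phi<\pi r_c(\alpha)$. If $r>r_c(\alpha)$, then $V(\pi r)=0$ for large $n$. ∎

To prove Theorem 2, we reduce $H$ to an extremal problem for polynomials. For any plant, define

$$h(\theta)=\max\{|q(e^{i\theta})|:\ q\in\mathbb C[z],\ \deg q\le M,\ \chi\text{ divides }q,\ \|q\|_2=1\}.$$

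**Lemma 3.** $H(\theta)\succeq h(\theta)^2I_p$, with equality if $p=1$.

**PROOF.** Take an admissible $q=\sum_kq_kz^k$ and a unit vector $u\in\mathbb C^p$. The unit row vector $\ell=(q_0u^*,\dots,q_Mu^*)$ satisfies $\ell\mathbf O=u^*Cq(A)=0$. Therefore $\ell=\ell\Pi$, and

$$|q(e^{i\theta})|=|\ell E(\theta)u|\le\|\Pi E(\theta)u\| .$$

If $p=1$, observability implies that $Cq(A)=0$ only if $\chi$ divides $q$. Every unit row vector annihilating $\mathbf O$ is then of the above form, which gives equality. ∎

**Lemma 4.** Let $A$ be stable. Let $\sigma$ be a nonnegative measure on the angles modulo $2\pi$, with mass $m=M-n$ and density at most $M/(2\pi)$. Write $U(z)=\int\log|z-e^{i\phi}|\,d\sigma(\phi)$. Suppose that, for a constant $c$,

$$U(e^{i\theta})+\log|\chi(e^{i\theta})|=c-F(\theta),\tag{7}$$

where $\min F=0$ and $F$ vanishes on the support of $\sigma$. Then

$$\frac{e^{-F(\theta)}}{eM^2}\le h(\theta)\le\sqrt N\,e^{-F(\theta)} .$$

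**PROOF.** If $m=0$, then $q$ is a scalar multiple of $\chi$ and $\|\chi\|_\infty=e^c$, so both bounds are immediate. Assume $m\ge1$.

*Upper bound.* Let $q=\chi g$, with $\deg g\le m$ and $\|q\|_\infty\le1$. The potential $U$ is continuous, since $\sigma$ has bounded density. The function $\log|g|-U$ is subharmonic off the support of $\sigma$, and is bounded above near infinity. By (7), it is at most $-c$ on the support. The maximum principle gives this bound everywhere, so $|q(e^{i\theta})|\le e^{-F(\theta)}$. Now use $\|q\|_\infty\le\sqrt N\|q\|_2$.

*Lower bound.* Fix $\theta$. Choose $\phi_1,\dots,\phi_m\in(\theta,\theta+2\pi)$ with $\sigma([\theta,\phi_j])=j-\frac12$, and let $g(z)=\prod_j(z-e^{i\phi_j})$. On $[\theta,\theta+2\pi]$, the distribution functions of $\sigma$ and of the counting measure of these points differ by at most $\frac12$. They agree at both endpoints.

For $|z|=1$, let $k_z(\phi)=\log\max(|z-e^{i\phi}|,2/M)$. Its total variation over a period is $2\log M$, so integration by parts gives

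$$\Big|\sum_jk_z(\phi_j)-\int k_z\,d\sigma\Big|\le\log M .$$

The density bound and the inequality $|1-e^{i\psi}|\ge2|\psi|/\pi$ on $[-\pi,\pi]$ give

$$0\le\int k_z\,d\sigma-U(z)\le\frac M{2\pi}\int_{-\pi/M}^{\pi/M}\log\frac{\pi}{M|\psi|}\,d\psi=1 .$$

Hence $\log|g|\le U+1+\log M$ on the unit circle.

By the density bound, each $\phi_j$ is at angular distance at least $\pi/M$ from $\theta$. The truncation in $k_z(\phi_j)$ is therefore inactive for $z=e^{i\theta}$, and $\log|g(e^{i\theta})|\ge U(e^{i\theta})-\log M$. From (7), the polynomial $q=\chi g$ satisfies $\|q\|_2\le\|q\|_\infty\le eM\,e^c$ and $|q(e^{i\theta})|\ge e^{c-F(\theta)}/M$. ∎

**Lemma 5.** The hypotheses of Lemma 4 hold

(i) with $F=0$, if $A$ has spectral radius at most $\rho$ and $M\ge n/b$;

(ii) with $F=V$, for the cascade (5).

**PROOF.** (i) Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$, and take

$$d\sigma=\Big(M-\sum_j\frac{1-|\lambda_j|^2}{|e^{i\phi}-\lambda_j|^2}\Big)\frac{d\phi}{2\pi}.$$

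Each summand lies in $[0,1/b]$ and has mean one. Thus $\sigma$ has the required sign, density and mass. Poisson's formula gives $U(e^{i\theta})=-\sum_j\log|e^{i\theta}-\lambda_j|$, which is (7).

(ii) If $M\ge n/b$, then $V=0$ and (i) applies. Otherwise, use the coordinate $\xi=\tan(\theta/2)$, in which

$$|e^{i\theta}-\rho|^2=(1+\rho)^2\,\frac{\xi^2+b^2}{\xi^2+1}.\tag{8}$$

If $M=n$, integrating (6) and using (8) gives

$$V(\theta)=n\log\frac{1+\rho}{|e^{i\theta}-\rho|},\tag{9}$$

so $\sigma=0$ works.

It remains to treat $n<M<n/b$. Define $s>0$ and $\kappa_\beta$ by

$$s^2=\frac{n^2-b^2M^2}{M^2-n^2},\qquad\kappa_\beta=\sqrt{s^2+\beta^2},\quad\beta\in\{b,1\}.$$

Then $M\kappa_b=n\kappa_1$. With $K=\sqrt{(1-b^2)(M^2-n^2)}\le M$, direct substitution gives

$$\frac{M\kappa_1}{\xi^2+1}-\frac{n\kappa_b}{\xi^2+b^2}=\frac{K(\xi^2-s^2)}{(\xi^2+1)(\xi^2+b^2)} .\tag{10}$$

Let $Y$ be a centered Cauchy variable with scale $\kappa_\beta$, and let $\omega_\beta$ be the law of $\operatorname{sign}(Y)\sqrt{s^2+Y^2}$. Its density is

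$$\frac{\kappa_\beta|\xi|}{\pi(\xi^2+\beta^2)\sqrt{\xi^2-s^2}},\qquad|\xi|>s .$$

Set $\sigma=M\omega_1-n\omega_b$, which has mass $M-n$. By (10) and $d\xi=(1+\xi^2)\,d\theta/2$, its density in $\theta$ is

$$\frac K{2\pi}\,\frac{|\xi|\sqrt{\xi^2-s^2}}{\xi^2+b^2}\in\Big[0,\frac M{2\pi}\Big],\qquad|\xi|>s .$$

Next we compute the potential. Poisson's formula for the half-plane gives $\mathbb E\log|Y-z|=\log|z+i\kappa_\beta|$ for $\operatorname{Im}z\ge0$. Put $D=\sqrt{(s^2-\xi^2)_+}$. By the symmetry of $\omega_\beta$,

$$\int\log|\xi-\zeta|\,d\omega_\beta(\zeta)=\tfrac12\mathbb E\log|\xi^2-s^2-Y^2|=\tfrac12\log(\xi^2+\beta^2)+\operatorname{artanh}\frac D{\kappa_\beta}.$$

For $|\xi|\ge s$, the last equality follows by taking $z=\pm\sqrt{\xi^2-s^2}$. For $|\xi|<s$, take $z=iD$, which gives the value $\log(\kappa_\beta+D)$.

For $\zeta=\tan(\phi/2)$, we have $|e^{i\theta}-e^{i\phi}|=2|\xi-\zeta|/\sqrt{(1+\xi^2)(1+\zeta^2)}$. Combining these identities with (8) yields (7), with

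$$F=n\operatorname{artanh}(D/\kappa_b)-M\operatorname{artanh}(D/\kappa_1).$$

This function vanishes for $|\xi|\ge s$, which is the support of $\sigma$. For $|\xi|<s$, differentiation and (10) give

$$\frac{dF}{d\theta}=-\frac{K\xi D}{2(\xi^2+b^2)} .$$

This is also the derivative of (6). Hence $F=V\ge0$. ∎

**PROOF of Theorem 2.** By Lemmas 3–5, $H=h^2$ and $e^{-V}/(eM^2)\le h\le\sqrt Ne^{-V}$.

For the lower bound, set $\varepsilon=(1-r)/N$, $\theta_1=\pi(r+\varepsilon)$ and $\eta=2\sqrt Ne^{-V(\theta_1)}$. Then $h(\theta)<\eta$ for $|\theta|\le\theta_1$, so $R(\eta)\ge r+\varepsilon$. Theorem 1a) gives

$$G_N(r)\ge\frac{\sqrt{1-r}}{4N}e^{V(\theta_1)}-\frac12 .$$

For the upper bound, set $\varepsilon=r/N$, $\theta_2=\pi(r-\varepsilon)$ and $\eta=e^{-V(\theta_2)}/(eM^2)$. Then $h(\theta)\ge\eta$ for $|\theta|\ge\theta_2$, so $R(\eta)\le r-\varepsilon$. Theorem 1b) gives

$$G_N(r)\le2+\frac{12e}{r}N^{9/2}e^{V(\theta_2)} .$$

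By the Lipschitz bound, both $V(\theta_1)$ and $V(\theta_2)$ are within $\pi/(4b)$ of $V(\pi r)$. ∎

### 4.2 Sharp Thresholds for Classes of Plants

We now turn to Problem 2. We first find the window that makes authentication unnecessary.

**Theorem 3.** a) Suppose that $A$ has spectral radius at most $\rho$, and that $N\ge1+n\frac{1+\rho}{1-\rho}$. For any number of sensors, $\Sigma_I$ without authentication has gain at most $10^3N^6$.

b) For each $1\le\alpha<\frac{1+\rho}{1-\rho}$, there are $r,c>0$ such that, if $N/n\to\alpha$, the cascade (5) has $G_N(r)\ge e^{cn}$ for all large $n$.

**PROOF.** Part b) follows from Corollary 1, since $r_c(\alpha)>0$.

For a), Lemmas 3, 4 and 5(i) give $H(\theta)\succeq\eta^2I_p$ for all $\theta$, with $\eta=1/(eM^2)$. By Parseval's identity, every finitely supported signal $f$ on $\mathbb Z$ satisfies

$$\sum_t\|\Pi\mathbf f(t)\|^2\ge\eta^2\sum_t\|f(t)\|^2 .\tag{11}$$

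Let $a$ be stealthy, extended by zero to negative times. The first bound in (4) then holds for all $t\in\mathbb Z$. Write $\chi(z)=\sum_k\chi_kz^k$. The signal $\sum_k\chi_ka(t+k)$ is a fixed linear function of $\Pi\mathbf a(t)$, so it is bounded. Since $\chi$ is stable, $B=\sup_t\|a(t)\|$ is finite.

Choose $t^*$ with $\|a(t^*)\|\ge B/2$, and let $T=\lceil48N^3/\eta^2\rceil$. Set $f(t)=\psi(t)a(t)$, where $\psi(t)=(1-|t-t^*|/T)_+$. At most $3T$ windows of $f$ are nonzero, and $\|\mathbf f(t)-\psi(t)\mathbf a(t)\|\le N^{3/2}B/T$. From (4) and (11),

$$\frac{\eta B}2\le\sqrt{3T}\Big(2\sqrt N\delta+\frac{N^{3/2}B}T\Big)\le2\sqrt{3TN}\,\delta+\frac{\eta B}4 .$$

Therefore $B\le98N^2\delta/\eta^2\le725N^6\delta$, and (4) completes the proof. ∎

If no margin of stability is prescribed, the relevant quantity is $rN$, the number of authenticated samples per window.

**Theorem 4.** a) For every plant, stable or not, there is a periodic policy of rate $n/N$ under which $\Sigma_I$ has gain at most $2+2\sqrt p\,(n+1)$.

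b) Let $\alpha>1$ and $0\le r<1/\alpha$. There are $\rho<1$ and $c>0$ such that, for all large $n$ and $N=\lfloor\alpha n\rfloor$, some single-sensor plant of order $n$ has $G_N(r)\ge e^{cn}$. Its matrix $A$ is $\rho$ times an orthogonal matrix.

**PROOF.** a) Apply Lemma 2 to $\operatorname{range}\mathbf O$, and authenticate the resulting $n$ coordinates in each of the windows starting at $0,N,2N,\dots$ In such a window, (3) bounds the authenticated entries of $\mathbf O\Delta x$ by $2\delta$. Lemma 2 then bounds all its entries by $2n\delta$. Hence $|a_i(t)|\le2(n+1)\delta$ for all $i$ and $t$, and (4) applies.

b) Choose $\alpha'>\alpha$ and $r'$ with $r<r'<1/\alpha'$. Set $\gamma=\frac\pi2(1/\alpha'-r')$ and $Q=\lceil\alpha'n\rceil$. Fix $\rho<1$ so close to one that

$$\rho^{-\alpha'}(\cos\gamma)^{\alpha'-\alpha}<1.\tag{12}$$

Consider the $Q$ equally spaced points $z_j=e^{i\pi(2j-n-1)/Q}$, $j=1,\dots,Q$. The first $n$ of them are distinct and closed under conjugation. Let $A$ be block diagonal, with eigenvalues $\rho z_1,\dots,\rho z_n$, using scaled rotations and, for odd $n$, one scalar block. Let $C$ add the first coordinates of the blocks. This pair is observable.

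Let $|\theta|\le\pi r'$. Take $q$ divisible by $\chi$, with $\deg q\le M$ and $\|q\|_\infty\le1$, and define

$$g(z)=q(\rho z)\Big(\frac{1+ze^{-i\theta}}2\Big)^{Q-N},\qquad\deg g\le Q-1 .$$

Then $g(z_j)=0$ for $j\le n$. The remaining points have arguments of absolute value at least $\pi(n+1)/Q\ge\pi/\alpha'$. They are thus at angular distance at least $2\gamma$ from $\theta$, and so $|g(z_j)|\le(\cos\gamma)^{Q-N}$ for all $j$.

By discrete Fourier inversion, every coefficient of $g$ obeys the same bound. Therefore

$$|q(e^{i\theta})|\le|g(e^{i\theta}/\rho)|\le Q\rho^{-Q}(\cos\gamma)^{Q-N}.$$

From (12), there is $c>0$ such that $h(\theta)<e^{-2cn}$ for all $|\theta|\le\pi r'$ and all large $n$. By Lemma 3, $R(e^{-2cn})\ge r'$. Theorem 1a) now gives $G_N(r)\ge e^{cn}$ for large $n$. ∎

## 5 Numerical Results

We evaluate the formulas for the cascade with $\rho=0.9$, so that $b=1/19$. The table compares its critical rate (1) with the rate from Theorem 4a), which suffices for every plant.

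| $N/n$ | 1 | 1.5 | 2 | 5 | 10 | 19 |
|---|---|---|---|---|---|---|
| $r_c$ | 1 | 0.46 | 0.33 | 0.12 | 0.054 | 0 |
| $n/N$ | 1 | 0.67 | 0.50 | 0.20 | 0.10 | 0.053 |

For large $n$, a window twice as long as the order still requires a third of the messages to be authenticated.

The effect is already large at moderate orders. Take $N=n+1$, and authenticate at the multiples of an even period $L$. A window of $a$ lies in $\operatorname{range}\mathbf O+\Omega$ exactly when

$$\Big|\sum_k\chi_ka(t+k)\Big|\le\delta\sum_k|\chi_k|=\delta(1+\rho)^n .$$

Consider the attack

$$a(t)=B\delta\min\{1,\varepsilon(t-N)_+\}\sin(\pi t/L),$$

which vanishes at the authenticated times. For this attack, the left side is at most $B\delta\big(|e^{i\pi/L}-\rho|^n+\varepsilon n(1+\rho)^n\big)$. By (9), every amplitude $B<e^{V(\pi/L)}$ is stealthy when $w=0$ and $\varepsilon$ is small enough.

For $n=10$ and $L=10$, this limit is $6.7\times10^7$. Both remedies from [6] thus admit an undetected output error above $6\times10^7$ times the noise bound. The plant is stable, and the attack-free output error is at most twice that bound.

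## 6 Conclusion

We have bounded the stealthy estimation error of window-based designs in terms of their memory and authentication rate. One extra sample in the window removes perfect attackability of stable plants, but it can leave an error exponential in the order. For the cascade, we determined the optimal error up to polynomial factors. In the worst case over plants, polynomial error requires a window of about $n(1+\rho)/(1-\rho)$ without authentication, or about $n$ authenticated samples per window without a stability margin. In both cases the standard $l_0$-based RSE reaches the threshold. The lower bounds do not apply to recursive observers, which retain information from outside the window, or to authentication times hidden from the attacker.
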